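# On-Policy Detailed Balance Can Follow Any Dynamics: A Limit to Convergence Theory for GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Chen, Li and Huang (2026) prove that GFlowNet training converges under a moving sampling distribution, provided that a drift coefficient $\rho$ is less than one. We show that this proviso cannot be removed even for tabular Detailed Balance with on-policy sampling, a uniform backward policy and a single learning rate. Fix any reward and any smooth flow on a trapping region of the probability simplex. We construct a finite DAG on which, from an open set of initializations, the learned terminal distribution follows that flow forever, with arbitrarily small error per unit time. In particular, SGD with small square-summable step sizes can stay near any prescribed wrong distribution with probability close to one. The balanced solution is the only stationary point in these examples, and exact-gradient training satisfies every other assumption of the convergence theorem.

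## 1 Introduction

A Generative Flow Network (GFlowNet; Bengio et al., 2021, 2023) builds an object by walking through a directed acyclic graph (DAG). It is trained so that each terminal object appears with probability proportional to its reward. Detailed Balance (DB) does this by penalizing a log-flow imbalance on every edge, and the training edges commonly come from the current forward policy.

Each update therefore changes the objective of the next one. Hu et al. (2026, Theorem 5.9) control this feedback by the condition $\rho=C_\omega K_\theta/\sqrt\lambda<1$, which weighs the sensitivity and speed of the sampler against the conditioning of the loss. For tabular models they obtain terminal symmetric KL of order $T^{-1/2}$ after $T$ steps. On-policy sampling meets their bound on the sampler's speed, but $\rho<1$ remains a separate hypothesis. One might expect it to be unnecessary, since all full-support sampling distributions give tabular DB losses with the same unique stationary point. We ask two questions:

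1. *Does tabular DB converge when it is trained on its own samples?*
2. *If it does not, how wrong can the sampler remain, and which long-run behaviors can occur?*

Recent results point toward convergence. On-policy Trajectory Balance (TB) with a fixed backward policy descends a KL divergence (Malkin et al., 2023). Brunswic (2026) proves global convergence for a balance loss on states, and local convergence for DB. Dall'Antonia et al. (2026) exhibit spurious fixed points, but for updates that add a score term to the standard one. To our knowledge, no persistent failure of standard on-policy tabular DB was known. Appendix A discusses these and other connections.

Our results are the following.

1. **On-policy DB is dynamically universal.** For every reward, the terminal distribution can be made to follow any prescribed smooth dynamics for all time (Theorem 5.1).
2. **The error can stay essentially maximal.** Stochastic training can remain near any prescribed distribution (Theorem 5.2).
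3. **The drift condition cannot be dropped.** All remaining assumptions of Hu et al. hold, with zero tangent residual, while their conclusion fails (Corollary 5.3).

Section 2 fixes the setting. Section 3 shows that the shape of a DAG can emulate arbitrary edge weights and learning rates. Section 4 encodes a given flow in a bank of oscillators, and Section 5 makes training sustain them. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, let $R>0$ be a reward, and put $p_R=R/\sum_xR(x)$. We consider finite DAGs with root $s_0$ and terminal set $\mathcal X$. Distances between distributions are in total variation (TV).

**Tabular DB.** The backward policy is uniform over parents. Together with $R$, it determines a balanced state flow $F^*$ and forward policy $P^*$. The parameter $\theta$ consists of $\log F(s)$ for every nonterminal $s$ and a softmax logit $z_e$ for every edge. Write $P$ for the forward policy and $p$ for its terminal distribution. With $u(s)=\log(F(s)/F^*(s))$ and $u=0$ on $\mathcal X$, the imbalance of $e=(s,s')$ is

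$$h(e)=u(s)-u(s')+\log\frac{P(e)}{P^*(e)}.$$

Training preserves the sum of the logits at each state, and this sum affects nothing. We set it to zero.

**On-policy training.** One SGD step samples a trajectory from $P$ and differentiates $\frac12\sum h(e)^2$ over its edges. Let the *masses* $d(s)$ and $m(e)$ be the probabilities of visiting $s$ and $e$. The mean dynamics are

$$\dot\theta=-\sum_e m(e)\,h(e)\,\nabla h(e).\tag{1}$$

Using the normalized measure $\mu=m/\sum_em(e)$ only changes the speed along orbits.

By Hu et al. (2026, Proposition 4.2), at every $\theta$ some directional derivative of $h$ equals $h$. Hence the balanced solution is the only equilibrium of (1).

If the weights $m$ are frozen at positive values, gradient flow converges to that solution from every initialization. Indeed, the loss then bounds $h$. This bounds $u$ through $e^{u(s)}=\sum_{e=(s,s')}P^*(e)e^{h(e)+u(s')}$, and hence bounds the logits. The failures below are thus caused by the motion of the sampler.

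**Traps.** A *trap* of a flow $\Phi$ is a nonempty compact forward-invariant set $K$ with $\Phi_T(K)\subset\operatorname{int}K$ for some $T>0$, and hence for all larger $T$. Any nonempty compact $K_0$ with $\Phi_T(K_0)\subset\operatorname{int}K_0$ *generates* the trap $\Phi_{[0,T]}(K_0)$. Multiplying the vector field by a smooth positive function preserves traps.

**Definition 2.1 (Following).** Let $\varphi$ be a flow with trap $D$. A system with flow $\Phi$ and continuous observable $Y$ *$\varepsilon$-follows* $(\varphi,D)$ if it has a trap $K$ and a time unit $\tau>0$ such that $Y(K)$ is at Hausdorff distance less than $\varepsilon$ from $D$, and

$$\operatorname{dist}\big(Y(\Phi_{\tau s}x),\ \varphi_s(Y(x))\big)<\varepsilon\qquad\text{for all }x\in K,\ s\in[0,1].$$

Since $K$ is forward invariant, this inequality holds at every moment of an infinite run. On the other hand, if $K_0$ generates $K$, the definition consists of strict conditions on solutions from $K_0$ over the bounded interval $[0,T+\tau]$. This makes it stable under approximation.

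**Lemma 2.2 (Persistence).** *Suppose a smooth system $\dot x=\bar f(x)$ $\varepsilon$-follows $(\varphi,D)$ with trap $K$. For small $\delta$, so does each of the following smooth systems.*

1. *$\dot x=f_\delta(x)$, where the field and the observable converge locally uniformly to the given ones as $\delta\to0$.*
2. *$\dot x=f(x,y)$, $\delta\dot y=g(x,y,\delta)$, where $g(x,\psi(x),0)=0$ and all eigenvalues of $\partial_yg(x,\psi(x),0)$ have negative real part.*
3. *$\dot x=f(x,y)$, $\delta_i\dot y_i=-[B(x)(y-\psi(x))]_i$, where $0<\delta_i\le\delta$ and $B(x)$ is symmetric positive definite with nonpositive off-diagonal entries.*

*In cases 2 and 3, $\psi$ is smooth, and $f$ and the observable agree with the given ones on its graph. The new trap can be placed in any neighborhood of $K$, or of the graph of $\psi$ over $K$.*

## 3 From Circuits to Unweighted DAGs

It is easier to design an example when edges have weights and states have their own learning rates. A **circuit** is a DAG with a positive policy $P^*$ of terminal law $p_R$, *resistances* $r_e>0$, and *capacitances* $c_s,b_s>0$. Define $h$ as above, call $u(s)$ the *potential* of $s$, and call $I(e)=m(e)h(e)/r_e$ the *current* on $e$. The dynamics are

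$$c_s\dot u(s)=\sum_{e\text{ into }s}I(e)-\sum_{e\text{ out of }s}I(e),\qquad b_s\dot z_e=-I(e)+P(e)\sum_{e'\text{ out of }s}I(e'),\tag{2}$$

where $e$ leaves $s$ in the second equation. Equation (1) is the case $r=c=b=1$.

**Theorem 3.1 (Realization).** *If the terminal distribution of a circuit $\varepsilon$-follows $(\varphi,D)$, then so does that of (1) on some finite DAG with terminal set $\mathcal X$, reward $R$ and uniform backward policy.*

Long paths supply the resistances, and duplicated states supply the capacitances. The proof also shows that small differences between duplicates decay, so the trap has interior in the full parameter space.

We use circuits of a special form. The root has an edge of resistance one to every other nonterminal state $s$, and we write $\pi_s=P^*(s\mid s_0)$. Each such state is of one of three kinds:

- A **plain** state has one outgoing edge.
- A **probe** has the root as its only parent and has only plain children.
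- A **coupler** has the root as its only parent and has two plain children $\ell,w$. Its two outgoing edges have $P^*=1/2$ and equal resistances.

The associated **reduced circuit** retains only the potentials of plain states and probes. They obey the first equation of (2), subject to three rules.

**(R1)** The edge $s_0\to s$ has no current and has mass $\pi_se^{u(s)-A}$, where $A=\log\sum_s\pi_se^{u(s)}$.

**(R2)** At a probe $v$, every edge $e=(v,s')$ satisfies

$$P(e)=P^*(e)\exp\big(r_e\Gamma_v+u(s')-u(v)\big),\qquad I(e)=m(e)\Gamma_v,$$

where $\Gamma_v$ is the unique number that makes these probabilities sum to one.

**(R3)** A coupler $s$ has $e^{u(s)}=\frac12(e^{u(\ell)}+e^{u(w)})$ and divides its mass in proportion to these two terms. It moves the current $\frac{b_s}2\frac{d}{dt}(u(\ell)-u(w))$ from $\ell$ to $w$.

**Lemma 3.2 (Reduction).** *If a reduced circuit $\varepsilon$-follows $(\varphi,D)$, then so does some circuit.*

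Rule (R2) is the source of the instability. The probability of a rare edge with high resistance is exponentially sensitive to $\Gamma_v$. If $\Gamma_v$ oscillates around zero, that edge is sampled mostly while its imbalance is positive. On average, training then pushes the log-flow at its endpoint upward, even when that log-flow is already much too large.

## 4 From Oscillations to a Prescribed Flow

Let $\varphi$ be the flow of a smooth compactly supported vector field on the open simplex over $\mathcal X$, and let $D$ be a trap. A vector $U\in\mathbb R^{\mathcal X}$ has coordinates

$$A(U)=\log\sum_xp_R(x)e^{U_x},\qquad p(U)_x=p_R(x)e^{U_x-A(U)}.$$

Let $\tilde\varphi$ move $p$ by $\varphi$ and move $A$ by $\dot A=A_0-A$. Fix $\varepsilon'\in(0,1/4)$, and choose $A_0$ so large that all $U_x$ are positive on the trap $\tilde D=D\times[A_0-\varepsilon',A_0+\varepsilon']$. Distances between pairs $(p,A)$ are sums of the two coordinate distances.

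We store $U_x$ in the amplitude of an oscillator and read it out through

$$H(a)=\frac1{2\pi}\int_0^{2\pi}a\cos\vartheta\;e^{a\cos\vartheta}\,d\vartheta.$$

This function has a power series with nonnegative coefficients and $H(0)=0$. It is an increasing diffeomorphism of $(0,\infty)$.

Index the oscillators by $\mathcal K=\mathcal X\sqcup\{0,1\}$, and let $\lambda_k$, $k\in\mathcal K$, be distinct primes. For a fixed *supply level* $q$, consider

$$\dot y_k=-\lambda_ky_k+e^qf_k(j),\qquad\dot\xi_k=-j_k,\qquad\dot U_x=\kappa e^{U_x}\big(j_xe^{j_x}-U_x\big),\qquad j=\xi-y.\tag{3}$$

A *positive exponential sum* is a finite sum of terms $\alpha e^{\langle g,j\rangle}$ with $\alpha>0$ and $g\in\mathbb Z_{\ge0}^{\mathcal K}\setminus\{0\}$.

**Proposition 4.1 (Oscillator bank).** *There are differences of positive exponential sums $f_k=f_k^+-f_k^-$, constants $\kappa,T,\tau>0$ and $\bar q\in(0,1/4)$, and a compact set $K_0$ such that:*

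1. *For every $|q|\le\bar q$, the time-$T$ map of (3) sends $K_0$ into its interior. With the generated trap, time unit $\tau$ and observable $(p(U),A(U))$, the system $\varepsilon'$-follows $(\tilde\varphi,\tilde D)$.*
2. *For $\bar q/2\le|q|\le\bar q$, every solution from $K_0$ satisfies*
$$q\int_0^T\big(j_0e^{j_0}-H(1)\big)\,dt<0.$$

The second property lets oscillator $0$ regulate the supply once $q$ becomes a trained variable.

## 5 Non-Convergence of On-Policy Training

### 5.1 Mean dynamics: closing the loop

**Theorem 5.1 (Universality).** *Let $R$ be any positive reward on $\mathcal X$. Let $\varphi$ be the flow of a smooth compactly supported vector field on the open simplex, let $D$ be a trap of $\varphi$, and let $\varepsilon>0$. There is a finite DAG with terminal set $\mathcal X$ on which the terminal distribution of the on-policy DB dynamics (1) $\varepsilon$-follows $(\varphi,D)$.*

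For example, the sampler can circle a prescribed closed curve when $|\mathcal X|\ge3$, or follow the Lorenz equations when $|\mathcal X|\ge4$.

The construction is a feedback loop. An oscillating probe maintains a large overestimate of the log-flow at the top of a long line of states, and gradient steps pass this error down the line. Other probes modulate how often each edge of the line is sampled, so the error moves unevenly. Couplers collect the fluctuations from many stages and use them to drive the oscillators.

### 5.2 Stochastic training: remaining at a wrong distribution

**Theorem 5.2 (Permanent error).** *Let $R$ be any positive reward, $p^\dagger$ any distribution on $\mathcal X$, and $\varepsilon>0$. There are a finite DAG, a nonempty open set of initializations, a compact set $K^\dagger$ and constants $\eta_*,C>0$ with the following property. From these initializations, on-policy SGD with deterministic step sizes $0<\eta_t\le\eta_*$ satisfies*

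$$\Pr\big[\theta_t\in K^\dagger\text{ and }\mathrm{TV}(p_t,p^\dagger)\le\varepsilon\text{ for all }t\ge0\big]\ \ge\ 1-C\sum_t\eta_t^2.$$

*With exact expected gradients, the event holds surely. Both statements also hold when edges are drawn from the normalized measure $\mu$.*

Take $p^\dagger$ to be the point mass at an object of least reward. The TV error then stays above $1-\min_xp_R(x)-\varepsilon$, which is within $\varepsilon$ of its largest possible value.

**Corollary 5.3 (The drift condition cannot be removed).** *There is a tabular DB instance with the following property. For every $a>0$ and all sufficiently large $t_0$, exact on-policy training with $\eta_t=a/(t+t_0)$ satisfies Assumptions 5.1, 5.2, 5.5, 5.7 and 5.8 of Hu et al. (2026), with $\bar\epsilon=\sigma=0$ and constants independent of $a$ and $t_0$. Nevertheless, the loss and the terminal symmetric KL stay bounded away from zero.*

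Large $t_0$ is the regime in which their Theorem 5.9 is proved. The only hypothesis of that theorem missing here is $\rho<1$.

## 6 Conclusion

A complete parameterization, uniform coverage and a unique stationary point do not ensure that on-policy DB converges. Without control of sampling drift, the learned distribution can approximate any smooth dynamics, whatever the reward. This separates DB from on-policy TB, whose forward policy follows a gradient flow when the backward policy is fixed.

The result concerns the worst case. Our DAGs are extremely large and have trajectories of unequal lengths, and we do not show that a default initialization enters the trap. We make no claim about learned backward policies, about escape under noisy constant-step SGD, or about whether one is the best threshold for $\rho$.

## Appendix A. Related Work and Technical Perspective

**Convergence of GFlowNets.** The closest work is Hu et al. (2026), whose tangent-space identity and drift coefficient lead to our question. Our results are consistent with their theorems and show that a drift hypothesis is needed.

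Brunswic (2026) works with a frozen backward policy and a given training measure. Universality in that paper concerns which targets a flow can represent, whereas here it concerns training dynamics. Dall'Antonia et al. (2026) show contraction for on-policy TB with one free logit per trajectory, and find spurious equilibria for two modified updates. Our examples use the unmodified DB update and have no spurious equilibrium.

**Instability and universality in learning.** The classical counterexamples for temporal-difference learning (Baird, 1995; Tsitsiklis and Van Roy, 1997) use function approximation and do not differentiate the bootstrap target. Here the model is tabular and the whole residual is differentiated. Sensitivity thresholds for learning from self-induced data also appear in performative prediction (Perdomo et al., 2020). The idea of ruling out a general convergence theory by embedding arbitrary dynamics follows Smale (1976) and Andrade et al. (2021).

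**Tools.** The electrical reading of a weighted quadratic form is classical (Doyle and Snell, 1984). We also use Tikhonov's singular perturbation theorem (Khalil, 2002), averaging of weakly nonlinear oscillators (Bogoliubov and Mitropolsky, 1961), and the lock-in argument of stochastic approximation (Borkar, 2002).

## Appendix B. Proofs for Sections 2 and 3

### Proof of Lemma 2.2

Case 1 follows from continuous dependence on the vector field, with $K_0=K$.

For case 2 we use Tikhonov's theorem (Khalil, 2002, Theorem 11.1) in the following form. Under the stated hypotheses, let $x(0)\in K$ and $|y(0)-\psi(x(0))|\le\varrho$, with $\varrho$ small. If $\bar x$ solves the reduced equation from $x(0)$, then uniformly over these initial points and on any bounded time interval,

$$|x(t)-\bar x(t)|=O(\delta),\qquad|y(t)-\psi(x(t))|\le C\varrho e^{-ct/\delta}+O(\delta).\tag{4}$$

Take $K_0=\{x\in K,\ |y-\psi(x)|\le\varrho\}$. Choosing first $\varrho$ and then $\delta$ small preserves all the strict conditions.

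For case 3 we prove (4) directly. The inverse of $B(x)$ is entrywise nonnegative, so $v(x)=B(x)^{-1}\mathbf 1$ is positive. Put $e=y-\psi(x)$ and $M=\max_i|e_i|/v_i$. At a maximizing index, the signs of the off-diagonal entries give

$$\operatorname{sign}(e_i)(Be)_i\ge M(Bv)_i=M.$$

On compact sets, the upper right derivative of $M$ is therefore at most $-cM/\delta+C$. This gives the second estimate in (4), and Gronwall's inequality gives the first. ∎

### Proof of Theorem 3.1

**Integer data.** Given $R$, the policy $P^*$ and its backward policy determine each other continuously. By Lemma 2.2(1), we may assume that this backward policy and all of $r,c,b$ are rational. Scaling all resistances, or all capacitances, only rescales time. We may thus take $r,c,b$ to be integers, and take the backward probabilities at each state to be proportional to positive integers $k_e$.

**The graph.** Let $\Lambda\ge3$ and $N$ be integers. Form a graph $\mathcal H$ from the circuit as follows:

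- For every nonterminal $s$, add a state $s^\flat$ and an edge $s\to s^\flat$.
- Replace each original edge $e=(s,s')$ by a path of $\Lambda r_e$ edges from $s^\flat$ to $s'$.
- Add a new root with a single edge to the old root.

Give the states of $\mathcal H$ the following multiplicities.

| State | Multiplicity $n$ |
|---|---|
| original nonterminal $s$ | $N^2c_s$ |
| first interior state of a path leaving $s^\flat$ | $Nb_s$ |
| last interior state of the path replacing $e$ | $Nk_e$ |
| new root and terminals | $1$ |
| all others | $N$ |

The final DAG has $n_s$ copies of each state $s$, and a complete bipartite graph in place of each edge of $\mathcal H$.

**Symmetric parameters.** Let $\Sigma$ be the subspace on which all copies of a state or edge have equal parameters. By symmetry, it is invariant under (1). The uniform backward policy chooses a parent class in proportion to its multiplicity. It therefore induces the backward probabilities proportional to $k_e$, and hence the required $P^*$.

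On $\Sigma$, each copy of an edge $(s,s')$ has mass $m(s,s')/(n_sn_{s'})$ and the imbalance of its class. Consequently (1) restricts to (2) on $\mathcal H$, with unit resistances, potential capacitances $n_s$, and logit capacitance $N\cdot Nb_s$ at $s^\flat$. No other class has a choice of successor class.

Rescale time by $N^2$. The new states now have potential capacitances $O(1/N)$. Their potentials obey linear equations whose matrix is the $m$-weighted Laplacian of $\mathcal H$, restricted to the new states. Every new state is connected to an original one, so this matrix is as in Lemma 2.2(3).

In the limit $N\to\infty$, current is conserved at all new states. The new root edge carries none, and the path replacing $e=(s,s')$ carries

$$\frac{m(e)(h(e)-g_s)}{\Lambda r_e},\qquad\text{where}\quad g_s=u(s)-u(s^\flat)=\sum_{e\text{ out of }s}\frac{P(e)(h(e)-g_s)}{\Lambda r_e}.$$

Here $h(e)$ is the imbalance in the original circuit. On compact sets, $g_s$ and every imbalance of $\mathcal H$ are thus $O(1/\Lambda)$. After time is rescaled by $\Lambda$, the limiting field converges to that of the circuit as $\Lambda\to\infty$.

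Choose $\Lambda$ by Lemma 2.2(1), and then $N$ by Lemma 2.2(3). The dynamics on $\Sigma$ now $\varepsilon$-follow $(\varphi,D)$, with a trap $K\subset\Sigma$ on which $\|h\|_\infty\le1/8$.

**Transverse stability.** Fix $\theta\in K$ and a perturbation $\Delta\perp\Sigma$. Write $\Delta h$, $\Delta\log P$ and so on for first-order changes. For each edge $(s,s')$ of $\mathcal H$, decompose

$$\Delta u(s_i)=\alpha^s_i,\qquad\Delta\log P(s'_j\mid s_i)=\sigma_i^{ss'}+\beta_j^{ss'}+\chi_{ij}^{ss'}.$$

The vectors $\alpha,\sigma,\beta$ have mean zero over copies, and $\chi$ has zero row and column means. Normalization of $P$ gives $\sum_{s'}P(s'\mid s)\sigma^{ss'}=0$. Also, $\alpha$ vanishes at the root and the terminals.

Let $Q=\sum m(\Delta h)^2$ and $S=\sum m(\Delta\log P)^2$, summed over the edges of the final DAG. Let $\|\cdot\|^2$ denote the mean square over copies. Orthogonality gives

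$$Q=\sum_sd(s)\|\alpha^s\|^2+\sum_{(s,s')}m(s,s')\Big(\|\sigma^{ss'}\|^2+\|\beta^{ss'}-\alpha^{s'}\|^2+\|\chi^{ss'}\|^2\Big),$$

with sums over $\mathcal H$. In particular, $Q>0$ for $\Delta\ne0$. From $\|\beta\|^2\le2\|\beta-\alpha^{s'}\|^2+2\|\alpha^{s'}\|^2$ and $\sum_sm(s,s')=d(s')$ we obtain $S\le2Q$.

Induction in topological order shows that

$$\Delta\log d(s'_j)=\sum_s\frac{m(s,s')}{d(s')}\beta_j^{ss'},$$

because all other terms average to zero over the copies of each parent. Jensen's inequality yields $\sum d(\Delta\log d)^2\le S$. Since $\Delta\log P$ has mean zero under $P$ at each state,

$$\sum m(\Delta\log m)^2\le2S\le4Q.$$

Finally, $\nabla^2h(e)[\Delta,\Delta]$ is minus the variance of $\Delta\log P$ at the source of $e$. Hence $\sum m\,|\nabla^2h[\Delta,\Delta]|=S$.

Let $f$ be the vector field in (1). By Cauchy–Schwarz,

$$\langle\Delta,Df\,\Delta\rangle=-Q-\sum m\,h\,\big(\Delta\log m\;\Delta h+\nabla^2h[\Delta,\Delta]\big)\le-(1-4\|h\|_\infty)Q\le-\frac Q2.$$

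By compactness and the invariance of $\Sigma$, the distance to $\Sigma$ decays exponentially in a neighborhood of $K$. The product of $K$ with a sufficiently small ball in $\Sigma^\perp$ therefore generates the required trap. ∎

### Proof of Lemma 3.2

We pass from the circuit to the reduced circuit through four limits, each covered by Lemma 2.2(2). The small parameters are then chosen in reverse order.

*Logits at the root and probes.* Let $b_s\to0$ at these states. The fast equation is

$$b_s\dot z_e=-d(s)P(e)\Big(\frac{h(e)}{r_e}-\sum_{e'}P(e')\frac{h(e')}{r_{e'}}\Big).$$

It vanishes exactly when $h(e)/r_e$ has a common value $\Gamma_s$, which gives the formulas in (R2). The Jacobian there is block diagonal, with blocks

$$-d(s)\,(\mathrm{Id}-P\mathbf 1^\top)\operatorname{diag}(P/r)\,(\mathrm{Id}-\mathbf 1P^\top).$$

These are negative definite on logits that sum to zero.

*Root potential.* We now have $c_{s_0}\dot u(s_0)=-\Gamma_{s_0}$. The function $\Gamma_{s_0}$ has positive derivative in $u(s_0)$ and vanishes at $u(s_0)=A$. Letting $c_{s_0}\to0$ gives (R1).

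*Coupler potentials.* Give all coupler edges resistance $r$, and let $c_s\to0$ at every coupler. The total outgoing current of $s$ has a unique zero in $u(s)$. The fast Jacobian there is diagonal, with entries $-d(s)/r$. In the limit, with $\zeta_s=z_{(s,\ell)}-z_{(s,w)}$ and $e_s=\zeta_s-u(\ell)+u(w)$,

$$I(s,\ell)=-I(s,w)=\frac{d(s)P(\ell\mid s)P(w\mid s)}r\,e_s,\qquad\frac{b_s}2\dot\zeta_s=-I(s,\ell).$$

*Coupler resistances.* Let $E$ be the matrix with columns $\mathbf 1_\ell-\mathbf 1_w$, one for each coupler. Use as slow variables the entries of $\operatorname{diag}(c)u+E\operatorname{diag}(b/2)\zeta$. Their derivatives contain no coupler currents. The fast equation is

$$r\dot e=-\big(\operatorname{diag}(2/b)+E^\top\operatorname{diag}(1/c)E\big)\operatorname{diag}\big(d(s)P(\ell\mid s)P(w\mid s)\big)\,e+O(r).$$

A product of two symmetric positive definite matrices has positive eigenvalues. Letting $r\to0$ gives $e=0$, so both imbalances at each coupler vanish. This is (R3). ∎

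## Appendix C. Proof for Section 4

### Proof of Proposition 4.1

**Amplitude dynamics.** Put $\beta_k=(1+\lambda_k)/2$. For log-amplitudes $L\in\mathbb R^{\mathcal K}$ and a parameter $\tilde q$, consider

$$\dot L_k=Z_k(L)+\beta_k\tilde q.\tag{5}$$

Let $(Z_x)_{x\in\mathcal X}$ be the pullback of the vector field of $\tilde\varphi$ under $U_x=H(e^{L_x})$, and set

$$Z_1=-L_1,\qquad Z_0=-L_0-\frac{1+\beta_0}{\beta_1}L_1.$$

At $\tilde q=0$, let $K_1$ be the product of the preimage of $\tilde D$ with a forward-invariant filled ellipse for $(L_0,L_1)$. This is a trap, with some return time $T_1$, on which the observable follows $\tilde\varphi$ exactly.

Choose $q_*>0$ so small that for $|\tilde q|\le q_*$ the flow maps $K_1$ into its interior at all times in $[T_1,2T_1]$, and the generated trap $\varepsilon'$-follows $(\tilde\varphi,\tilde D)$. The flow then maps $K_1$ into its interior at all times after $T_1$.

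The pair $(L_0,L_1)$ converges exponentially to $(-\tilde q,\beta_1\tilde q)$, uniformly on $K_1$. Since $H$ is strictly increasing, there is $T_2\ge T_1$ such that

$$\tilde q\int_0^{T_2}\big(H(e^{L_0})-H(1)\big)\,dt<0\qquad\text{whenever }q_*/2\le|\tilde q|\le q_*.$$

All these properties are strict conditions over a bounded time interval and a compact set of initial points and parameters. Each of the following approximations is uniform on such sets, and so preserves them.

First, add variables with $\dot U_x=\kappa_1e^{U_x}(H(e^{L_x})-U_x)$ and read the observable from them. For large $\kappa_1$, the proof of Lemma 2.2(2) replaces $K_1$ by a compact set $K_2$ in $(L,U)$. Second, use Weierstrass approximation to replace each $Z_k$ by a polynomial in the squared amplitudes $a_l^2=e^{2L_l}$.

**Averaging.** For a polynomial $W$, define $\overline W^{\,k}(a^2)$ as the average of $\cos^2\vartheta_k\cdot W\big((a_l^2\cos^2\vartheta_l)_l\big)$ over the torus. This operation multiplies every monomial by a positive constant. Hence there is a polynomial $W_k$ with $\overline{W_k}^{\,k}=Z_k$.

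In (3), take a small $\gamma>0$ and set

$$f_k(j)=-(1+\lambda_k)j_k-\gamma j_kW_k\big((j_l^2)_l\big),\qquad q=\gamma\tilde q,\qquad\kappa=\gamma\kappa_1.$$

Since $\dot j_k=\lambda_k\xi_k-(1+\lambda_k)j_k-e^qf_k(j)$, we get

$$\dot\xi_k=-j_k,\qquad\dot j_k=\lambda_k\xi_k+\gamma j_k\,(2\beta_k\tilde q+W_k)+O(\gamma^2).$$

In the coordinates $j_k=e^{L_k}\cos\vartheta_k$ and $\sqrt{\lambda_k}\,\xi_k=-e^{L_k}\sin\vartheta_k$, this reads

$$\dot\vartheta_k=\sqrt{\lambda_k}+O(\gamma),\qquad\dot L_k=\gamma\cos^2\vartheta_k\,(2\beta_k\tilde q+W_k)+O(\gamma^2).$$

Over a window of length $\gamma^{-1/2}$, the variables $(L,U)$ move by $O(\gamma^{1/2})$. The phases stay within $O(\gamma^{1/2})$ of a linear flow. The frequencies $\sqrt{\lambda_k}$ are rationally independent, so time averages along that flow converge uniformly to torus averages.

Sum over windows and apply Gronwall's inequality. In the time $\gamma t$, the variables $(L,U)$ converge uniformly on bounded intervals to the system constructed above. Likewise, $\gamma\int j_0e^{j_0}\,dt$ converges to the integral of $H(e^{L_0})$. For small $\gamma$, both claims therefore hold with

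$$K_0=K_2\times\mathbb T^{\mathcal K},\qquad T=T_2/\gamma,\qquad\tau=1/\gamma,\qquad\bar q=\gamma q_*.$$

**Exponential sums.** Differences of positive exponential sums form an algebra that separates points and vanishes nowhere. By the Stone–Weierstrass theorem, they approximate each $f_k$ uniformly on a compact neighborhood of all the solutions involved. A sufficiently close approximation preserves both claims. ∎

## Appendix D. Proofs for Section 5

### Proof of Theorem 5.1

By Theorem 3.1 and Lemma 3.2, it suffices to construct a reduced circuit. Apply Proposition 4.1, with $\varepsilon'$ depending only on $\varepsilon$ and $\varphi$ as specified in Step 4. Add $e^{j_k}$ to both $f_k^+$ and $f_k^-$, which leaves $f_k$ unchanged.

**Step 1: the circuit.** There are two small parameters. We choose $\delta$ first, as the reciprocal of an integer, and $\omega$ afterwards.

Put $n=2|\mathcal K|\delta^{-7}-1$. Partition the odd integers in $[1,n]$ into sets $S_k$, $k\in\mathcal K$, each of size $\delta^{-7}$. For $i\in S_k$, define $f^{(i-1)}=f_k^+$ and $f^{(i)}=f_k^-$. Set

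$$V_i=(n+1-i)\delta^{-2},\qquad\omega_i=\omega^{n+2-i},\qquad C_i=\delta^{-2i}\ \ (i\ge1),\qquad C_0=\delta^{-2(n+1)}.$$

Fix a terminal $x_\circ$ and write $\ell_{n+1}=x_\circ$. The plain states are as follows.

| State | Successor | $\pi$ | Resistance of outgoing edge | $c$ |
|---|---|---|---|---|
| $w_k$, $k\in\mathcal K$ | $x_\circ$ | $\omega$ | $\omega/\lambda_k$ | $1$ |
| $\ell_i$, $0\le i\le n$ | $\ell_{i+1}$ | $\omega_ie^{-V_i}$ | $\omega_i\delta^{-10}$ | $\delta^8C_i$ for even $i$; $\omega$ for odd $i$ |
| $o_x$, $x\in\mathcal X$ | $x$ | see below | $p_R(x)/(\omega\delta^6)$ | $\omega\delta^6/\kappa$ |

For each $i\in S_k$, add a coupler with children $\ell_i$ and $w_k$, with $\pi=\omega^{n+3}$ and $b/2=\delta^8C_i$.

A probe $v$ is specified by an exponent $g$, a target $t$, and the numbers $\pi_v,c_v$. Put $|g|=\sum_kg_k$, $a=g/|g|$ and $r_v=\pi_v/c_v$. Let $V(\ell_i)=V_i$ and $V(o_x)=0$. The probe has the following outgoing edges:

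- one edge to $t$, with $P^*=\delta^4e^{-V(t)}$ and resistance $r_v|g|\delta^{-2}$;
- one edge to each $w_k$ with $a_k>0$, with $P^*=(1-\delta^4e^{-V(t)})a_k$ and resistance $r_v$.

We use three families of probes.

| Family | Exponent | Target | $\pi_v$ | $c_v$ |
|---|---|---|---|---|
| *gate*: one for each $i$ and each term $\alpha e^{\langle g,j\rangle}$ of $f^{(i)}$ | $g$ | $\ell_i$ | $\alpha\omega_i\delta^{-3}$ | $\omega$ |
| *output*: one for each $x$ | $\mathbf 1_x$ | $o_x$ | $\omega^{n+3}$ | $\omega$ |
| *supply*: one in total | $\mathbf 1_0$ | $\ell_0$ | $\omega^{n+3}$ | $\delta^2/H(1)$ |

Finally, let $\pi_{o_x}$ be $p_R(x)$ minus the $P^*$-mass that reaches $x$ through the other children of the root. Then $\pi_{o_x}=p_R(x)-O(\omega)$, the numbers $\pi_s$ sum to one, and $P^*$ has terminal law exactly $p_R$.

**Step 2: the limit $\omega\to0$.** Every mass contains the factor $e^{-A}$. We remove it by a change of time, which is undone in Step 4. Introduce coordinates by

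$$u(w_k)=\delta^2y_k,\qquad u(v)=\delta^2\xi_v,\qquad u(o_x)=U_x,\qquad u(\ell_i)=\begin{cases}V_i+q_i,&i\text{ even},\\V_i+q_i+\delta^2y_k,&i\in S_k.\end{cases}$$

Write $r_v\Gamma_v=\delta^2j_v$. By (R2), the number $j_v$ solves

$$\big(1-\delta^4e^{-V(t)}\big)\sum_ka_ke^{\delta^2(j_v+y_k-\xi_v)}+\delta^4e^{|g|j_v+u(t)-V(t)-\delta^2\xi_v}=1.\tag{6}$$

The probe obeys $\dot\xi_v=-e^{\delta^2\xi_v}j_v$. It sends to its target

$$\text{the mass }\ \pi_v\delta^4e^{u(t)-V(t)}e^{|g|j_v}\qquad\text{and the current }\ c_v\delta^6e^{u(t)-V(t)}j_ve^{|g|j_v}.$$

Its currents into the states $w_k$ are $O(c_v\delta^2)$.

Fix $\delta$ and let $\omega\to0$. The following hold uniformly on compact sets.

- The mass at $w_k$ is $\omega e^{\delta^2y_k}+O(\omega^2)$, and the mass at $o_x$ is $p_R(x)e^{U_x}+O(\omega)$.
- Up to $O(\omega\omega_i)$, the mass at $\ell_i$ comes from the root and from its own gates. It equals $\omega_ie^{u(\ell_i)-V_i}(1+\delta G_i)$, where $G_i=\sum\alpha e^{|g|j_v}$ is summed over those gates.
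- The currents from gates, and from output probes into the $w_k$, tend to zero.
- The coupler of $i\in S_k$ moves the current $\delta^8C_i\dot q_i$ from $\ell_i$ to $w_k$. Hence the matrix that multiplies the time derivatives has an invertible triangular limit.

The vector field therefore converges locally uniformly, and $(p,A)$ converges to $(p(U),A(U))$. Let $\delta^8J_i$ be the limiting current on $\ell_i\to\ell_{i+1}$. Let $J_{-1}=e^{q_0}j_ve^{j_v}/H(1)$, where $v$ is the supply probe. The limiting system satisfies

$$\begin{aligned}
j_v&=\xi_v-\langle a,y\rangle+O(\delta^2),\\
\dot\xi_v&=-j_v+O(\delta^2),\\
J_i&=e^{q_i}\big(1+\delta G_i+O(\delta^2)\big)&&(0\le i\le n),\\
C_i\dot q_i&=J_{i-1}-J_i&&(0\le i\le n),\\
\dot y_k&=-\lambda_ky_k+\delta^6\sum_{i\in S_k}(J_{i-1}-J_i)+O(\delta^2),\\
\dot U_x&=\kappa e^{U_x}\big(j_ve^{j_v}-U_x\big)&&(v\text{ the output probe of }x).
\end{aligned}\tag{7}$$

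For the first line, the left side of (6) increases with $j_v$. For bounded $j_v$ it equals $1+\delta^2(j_v-\xi_v+\langle a,y\rangle)+O(\delta^4)$. The third line uses $u(\ell_i)-u(\ell_{i+1})=\delta^{-2}+O(1)$.

These estimates hold whenever all $|q_i|\le1$ and all $y_k,\xi_v,U_x$ are bounded by a given constant. Their constants depend on that bound and on the data of Proposition 4.1, but **not on $\delta$ or $n$**. By Lemma 2.2(1), it suffices to show that (7) $\varepsilon'$-follows $(\tilde\varphi,\tilde D)$ for one small $\delta$.

**Step 3: a trap for (7).** For each $k$, choose a reference probe with exponent $\mathbf 1_k$, and call its variable $\xi_k$. Such a probe exists because $f_k^+$ contains $e^{j_k}$. For every other probe put $\zeta_v=\xi_v-\langle a,\xi\rangle$. Define

$$Q_i=\frac1{C_i}\sum_{l=1}^iC_lq_l,\qquad E_k=\delta^6\sum_{i\in S_k}(e^{q_{i-1}}-e^{q_i}),\qquad\hat y_k=y_k-\frac{E_k}{\lambda_k},\qquad\hat\xi_k=\xi_k-\frac{E_k}{\lambda_k}.$$

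Then $q_1=Q_1$ and $q_i=Q_i-\delta^2Q_{i-1}$ for $i\ge2$. So $(\hat y,\hat\xi,U,q_0,Q,\zeta)$ is a global coordinate system. Put $j=\xi-y=\hat\xi-\hat y$.

Let $\mathcal N$ be a compact neighborhood of all points visited during $[0,T+\tau]$ by solutions of (3) from $K_0$ with $|q|\le\bar q$. Let $B=1+\max_{k,\pm}\max_{\mathcal N}f_k^\pm$. Neither depends on $\delta$. We claim that

$$K'=\big\{(\hat y,\hat\xi,U)\in K_0,\quad|q_0|\le\bar q,\quad|Q_i-q_0|\le B\delta\ \ (1\le i\le n),\quad|\zeta_v|\le\delta\big\}$$

generates the required trap.

Consider a solution from $K'$ for as long as $(\hat y,\hat\xi,U)\in\mathcal N$, $|q_0|\le1/2$, and the constraints on $Q$ and $\zeta$ hold. In this region $|q_i-q_0|\le(B+1)\delta$, so $|E_k|\le6(B+1)$. All $y_k$ and $\xi_v$ are therefore bounded independently of $\delta$, and the estimates in (7) apply.

*The probes stay synchronized.* We have $\dot\zeta_v=-\zeta_v+O(\delta^2)$. The field thus points strictly inward on the faces $|\zeta_v|=\delta$. Moreover, $|g|j_v=\langle g,j\rangle+O(\delta)$ for every probe, and so

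$$J_i=e^{q_i}\big(1+\delta f^{(i)}(j)+O(\delta^2)\big).\tag{8}$$

*The line keeps a common supply level.* Telescoping gives the exact identity $C_i\dot Q_i=J_0-J_i$. Also $C_i\dot q_0=O(C_i/C_0)=O(\delta^2)$ for $1\le i\le n$. On the face $Q_i-q_0=\pm B\delta$, equation (8) yields

$$C_i\frac d{dt}(Q_i-q_0)=-\delta e^{q_0}\big(\pm B+f^{(i)}(j)-f^{(0)}(j)\big)+O(\delta^2).$$

Since $|f^{(i)}-f^{(0)}|\le B-1$, the field points strictly inward here too.

*The oscillators obey (3).* Substituting (8) into (7) and using $|S_k|=\delta^{-7}$ gives

$$\dot y_k=-\lambda_ky_k+E_k+e^{q_0}f_k(j)+O(\delta).$$

Every $\dot q_i$ is $O(\delta^2)$, so $\dot E_k=O(\delta)$. Hence, on $[0,T+\tau]$, the triple $(\hat y,\hat\xi,U)$ solves (3) with $q=q_0(0)$, up to an additive error $O(\delta)$ in the vector field. By Gronwall's inequality, it stays within $O(\delta)$ of the exact solution.

For small $\delta$, the solution consequently remains in the region under consideration until time $T+\tau$. At time $T$ the triple lies in $\operatorname{int}K_0$, and the constraints on $Q$ and $\zeta$ are strict.

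*The supply is restored.* By (7) and (8),

$$C_0\big(q_0(T)-q_0(0)\big)=\frac{e^{q_0(0)}}{H(1)}\int_0^T\big(j_0e^{j_0}-H(1)\big)\,dt+O(\delta),$$

where the integral may be evaluated along the exact solution of (3). If $|q_0(0)|\ge\bar q/2$, Proposition 4.1(2) and compactness show that this increment has the sign opposite to $q_0(0)$ for small $\delta$. In all cases the increment is $O(1/C_0)$. Hence $|q_0(T)|<\bar q$.

The time-$T$ map therefore sends $K'$ into its interior. The $O(\delta)$ comparison with (3) also transfers the inequalities of Definition 2.1, which hold with uniform slack for $|q|\le\bar q$. This proves the claim. Fix such a $\delta$, and then a sufficiently small $\omega$.

**Step 4: restoring time.** On the resulting trap, $|A-A_0|<2\varepsilon'$. An interval of original time $\tau e^{A_0}s$, with $s\in[0,1]$, therefore corresponds to changed time $\tau s'$ with $e^{-2\varepsilon'}s\le s'\le e^{2\varepsilon'}s$. In particular, $s'\le2$.

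Apply Definition 2.1 at most twice, and use that the vector field of $\varphi$ is bounded and Lipschitz. In original time, the terminal distribution $C\varepsilon'$-follows $(\varphi,D)$ with time unit $\tau e^{A_0}$, where $C$ depends only on $\varphi$. Choosing $\varepsilon'<\varepsilon/C$ at the outset completes the proof. ∎

### Proof of Theorem 5.2

Choose a small closed ball $D$ in the open simplex, all of whose points are within $\varepsilon/3$ of $p^\dagger$. Choose a flow that contracts $D$ toward its center. Theorem 5.1, with accuracy $\varepsilon/3$, gives a trap $K$ of (1) on which $\mathrm{TV}(p,p^\dagger)<2\varepsilon/3$. The set $K$ is also a trap for the normalized dynamics, so the following argument covers both versions.

Take $T$ with $\Phi_T(K)\subset\operatorname{int}K$. Choose $\varrho>0$ such that the $\varrho$-neighborhood of $\Phi_T(K)$ lies in $K$, and such that $\mathrm{TV}(p,p^\dagger)\le\varepsilon$ on the closed $\varrho$-neighborhood $K^\dagger$ of $K$. Initialize in $\operatorname{int}K$.

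Write $\theta_{t+1}=\theta_t+\eta_t(f(\theta_t)+N_t)$, where $f$ is the mean field and $N_t$ has conditional mean zero. The noise is bounded on $K^\dagger$. Stop the martingale $M_t=\sum_{l<t}\eta_lN_l$ at the first exit from $K^\dagger$. For any $\iota>0$, Doob's inequality gives

$$\Pr\Big[\sup_t|M_t|>\iota\Big]\le C'\iota^{-2}\sum_t\eta_t^2.$$

Assume $\eta_*\le T$, and divide the iterations into consecutive blocks whose step sizes sum to a number in $[T,2T]$. If $\sum_t\eta_t$ is finite, the last block may be incomplete.

Suppose $\sup_t|M_t|\le\iota$ and a block starts in $K$. By the discrete Gronwall inequality, its iterates, up to and including any first exit from $K^\dagger$, are within $C''(\iota+\eta_*)$ of the flow from its starting point. Choose $\iota$ and $\eta_*$ to make this less than $\varrho$. Then no exit occurs.

Since $\Phi_t(K)\subset\Phi_T(K)$ for $t\ge T$, a complete block also ends in $K$. Induction over blocks proves the probability bound. With exact gradients, $M_t=0$. ∎

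### Proof of Corollary 5.3

Apply Theorem 5.2 with $p^\dagger\ne p_R$ and $\varepsilon<\mathrm{TV}(p^\dagger,p_R)$. Use exact gradients, the normalized measure $\mu$, and $t_0\ge a/\eta_*$. The sampler's parameters are a copy of $\theta$. All iterates lie in a fixed closed ball, on which $h$ and $\mu$ are smooth and $\mu$ is bounded below. We check the assumptions of Hu et al. in turn.

- **Smooth objective (5.1).** The loss is jointly smooth in the model and sampler parameters on this ball, and the oracle has $\sigma=0$.
- **Tangent geometry (5.2).** The residual vanishes by their Proposition 4.2. Suppose a direction has $\Delta h\equiv0$. Averaging under $P(\cdot\mid s)$ gives $\Delta u(s)=\mathbb E\,\Delta u(s')$. Backward induction yields $\Delta u=0$, and then $\Delta\log P=0$. The Fisher matrix thus has constant rank, so its pseudoinverse is bounded on the ball.
- **Terminal control (5.5).** The DAG is finite and $\mu$ is bounded below.
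- **Sampling sensitivity (5.7).** The gradient of the loss $\mathcal L$ in the sampler's parameters is $\frac12\mathbb E_\mu[h^2\nabla\log\mu]$. Its norm is at most $\frac12\sup|h|\cdot\sup|\nabla\log\mu|\cdot\sqrt{2\mathcal L}$.
- **Sampler speed (5.8).** Parameter copying gives $K_\theta=K_2=1$.

The TV error stays bounded away from zero. By Pinsker's inequality, so does the terminal symmetric KL, and by their Theorem 3.2, so does the loss. ∎
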